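# The Two-Thirds Law for Time-Regularized Option Interruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Interrupting options improves a plan but shortens its skills. Time regularization restores their length at some loss of value. We determine this trade-off for finitely many options that steer a diffusion in any dimension. We assume that the options share a uniformly elliptic noise, and that the dynamics and rewards have bounded $C^s$ norms for some $s>4$. Nothing is assumed about action gaps or about the set where the best option changes. As $\rho\to0$, a charge $\rho$ per interruption lowers the optimal discounted value by $(\Lambda+o(1))\rho^{2/3}$, where $\Lambda$ is a finite constant given by a local-time formula. The best plan with $n$ expected discounted interruptions loses $(\frac4{27}\Lambda^3+o(1))n^{-2}$. Whenever $\Lambda>0$, options with a common fixed duration lose at least order $1/n$. The exponent $2/3$ can fail for every $s<4$. The analysis rests on a new packing theorem for the switching set of the Bellman equation.

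## 1. Introduction

An option lets a planner commit to a skill for an extended period. Sutton et al. (1999) showed that a plan improves if the running option is interrupted whenever another has a higher value. Mankowitz et al. (2014) iterated this rule and observed that it erodes the durations that made options useful. They added a time-based regularizer $\rho$, and their experiments exhibit a trade-off between duration and value. Harb et al. (2018) treated the regularizer as a deliberation cost. This leaves a basic question: how much value must be given up to keep skills long?

Consider a drone that flies through gusty wind using a few fixed controllers. Near the boundary between two controllers, the wind pushes it back and forth, and unregularized interruption switches infinitely often. If the drone ignores the boundary within a band of width $\varepsilon$, it should switch about $1/\varepsilon$ times and lose about $\varepsilon^2$. Balancing $\rho/\varepsilon$ against $\varepsilon^2$ suggests a total price of $\rho^{2/3}$.

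For one-dimensional models this calculation goes back to Dixit (1991); see also de Lataillade et al. (2012). Related expansions are known for transaction costs (Rogers, 2004; Soner & Touzi, 2013). However, the calculation presumes a regular boundary. Even with infinitely smooth data, the switching set can have infinite area or positive volume. Many options can tie on it, and action-gap conditions such as those of Farahmand (2011) need not hold. The set is also determined by the value function, which generally is not $C^3$ there.

Convergence as the switching cost vanishes goes back to Evans & Friedman (1979). The best general rate that we know of is $O(\rho^{1/3})$, due to Barles & Jakobsen (2005; 2007). Their result allows Lipschitz data and degenerate, option-dependent noise. For controls held for a fixed time $h$, Jakobsen et al. (2019) prove a loss of $O(h^{1/4})$, and $O(h)$ if the value function of the restricted problem is assumed smooth. Even the latter yields only $O(\rho^{1/2})$.

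We make three contributions, for options that share a uniformly elliptic noise and have $C^s$ data with $s>4$. First, we give a termination rule under which every option lasts at least a prescribed time $\tau$, the discounted number of interruptions is $O(\tau^{-1/2})$, and the loss is $O(\tau)$ (Theorem 2). Second, we identify the exact leading term of the price of regularization on every such task (Theorem 3). This gives the asymptotically optimal trade-off between interruptions and value (Corollary 2). Third, we show that a common fixed duration is quadratically worse whenever this leading term is nonzero, and that the smoothness threshold four is sharp (Theorems 4 and 5).

The main step is to break a circularity. A small switching set makes the value function nearly smooth on most cubes, and a nearly smooth value function has a small switching set. We prove both implications with enough gain to close an induction over scales (Theorem 1).

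## 2. Background

We are given $m$ options, indexed by $j\in[m]$. Each can be initiated anywhere and runs until it is interrupted. While option $j$ runs, the state $X_t\in\mathbb R^d$ follows
$$dX_t=b_j(X_t)\,dt+\sigma(X_t)\,dB_t,$$
and reward accrues at rate $f_j(X_t)$. Here $B$ is a $d$-dimensional Brownian motion. We choose the unit of time so that the discount is $e^{-t}$.

**Assumption A($s$).** *We have $s>1$. The functions $\sigma,b_j,f_j$ have finite Hölder norms in $C^s(\mathbb R^d)$, and $a=\sigma\sigma^\top$ is uniformly positive definite.*

Fix a start state $x_0$, and let $\mathbb P$ be the law of the diffusion with no drift. A *policy* $\alpha$ is a progressively measurable $[m]$-valued functional of the path. Its law $\mathbb P^\alpha$ is given by Girsanov's theorem. On bounded time intervals, the densities $d\mathbb P^\alpha/d\mathbb P$ and their inverses have all moments bounded uniformly in $\alpha$.

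The optimal value function $V$ has finite $C^{2,1/2}(\mathbb R^d)$ norm and solves the Bellman equation
$$V-\tfrac12a:D^2V=\max_jH_j,\qquad H_j=b_j\cdot\nabla V+f_j$$
(Krylov, 1980; Gilbarg & Trudinger, 2001). Define
$$\varphi_{ij}=H_i-H_j,\qquad g_j=\max_i\varphi_{ij},\qquad I(x)=\{j:g_j(x)=0\}.$$
The gap $g_j$ is nonnegative and Lipschitz. We call the options in $I(x)$ *optimal at $x$*. By Itô's formula, the value of $\alpha$ falls short of $V(x_0)$ by the *regret*
$$R(\alpha)=\mathbb E^\alpha\int_0^\infty e^{-t}g_{\alpha_t}(X_t)\,dt .$$

An *interrupting policy* is constant between stopping times $0=\tau_0\le\tau_1\le\cdots$ that tend to infinity. Its discounted number of interruptions is $N(\alpha)=\mathbb E^\alpha\sum_{n\ge1}e^{-\tau_n}$. Every termination counts, even if the same option is selected again. Charging $\rho$ per interruption lowers the optimal value by
$$\Pi(\rho)=\inf_\alpha\{R(\alpha)+\rho N(\alpha)\},$$
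which we call the *price of regularization*. Throughout, $0<\rho\le1$ and $\varepsilon=\rho^{1/3}$. Balls are closed, and the positive constants $c,C$ never depend on $\rho$ or on the policy.

We measure sets with the integrable weight
$$\omega(y)=(1\wedge|y-x_0|)^{-(d-3/2)_+}\,e^{-c_0|y-x_0|},$$
and write $\omega(E)=\int_E\omega$.

**Lemma 1.** *Under A($s$), for small enough $c_0>0$, the following hold uniformly over policies. They also hold conditionally at any stopping time, with the current state in place of $x_0$.*

*(a) For $\chi\ge0$, $\ \mathbb E^\alpha\int_0^\infty e^{-t}\chi(X_t)\,dt\le C\int\chi\,\omega$.*

*(b) For $1\le t\le2$, the density of $X_t$ is bounded below by a positive constant on each compact set.*

*(c) The exit time $\zeta$ from $B(x_0,r)$, $r\le1$, satisfies $cr^2\le\mathbb E^\alpha\int_0^\zeta e^{-t}dt\le\mathbb E^\alpha\zeta\le Cr^2$.*

*Proof.* Let $T_t$ be the driftless semigroup. The parametrix estimates (Friedman, 1964) give a Gaussian semigroup $G_t$ such that $T_t\chi+\sqrt t\,|\nabla T_t\chi|\le CG_t\chi$ for $t\le1$. For small $t$, they also bound the kernel of $T_t$ below by $ct^{-d/2}$ within distance $\sqrt t$. For smooth bounded $\chi\ge0$, Itô's formula gives
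$$\mathbb E^\alpha\chi(X_t)=T_t\chi(x_0)+\int_0^t\mathbb E^\alpha\big[(b_{\alpha_u}\cdot\nabla T_{t-u}\chi)(X_u)\big]\,du. \tag{1}$$
Bound the integrand by $C(t-u)^{-1/2}\mathbb E^\alpha G_{t-u}\chi(X_u)$ and iterate. The iterated convolutions of $Ct^{-1/2}$ have summable integrals, so $\mathbb E^\alpha\chi(X_t)\le CG_t\chi(x_0)$ for $t\le1$.

For $t>1$, apply this bound from time $t-1$, and use $\mathbb E^\alpha e^{c_0|X_t-x_0|}\le Ce^{t/2}$, which holds for small $c_0$. Integrating in $t$ proves (a).

The last term of (1) is now at most $C\sqrt t\,G_t\chi(x_0)$ in absolute value. So the short-time lower bound persists under $\mathbb P^\alpha$, and chaining it proves (b). For (c), apply Itô's formula to $e^{-t}|y-x_0|^2$ and to $\cosh(C(y-x_0)_1)$ with $C$ large. □

We will count decisions using (c). Suppose that disjoint *phases* start at times $t_n$, and that each ends on exit from a ball of radius $r_n\le1$ about its starting point. Then
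$$\mathbb E^\alpha\sum_ne^{-t_n}\le C\,\mathbb E^\alpha\sum_n\int_{\text{phase }n}e^{-t}r_n^{-2}\,dt. \tag{2}$$

## 3. The Interruption Rule

The rule compares the gap of the running option with a threshold adapted to the nearby switching set.

**Definition 1.** *An option is* active *in a ball $B$ if it is optimal somewhere in $B$. The* switching slope *of $B$ is*
$$S(B)=\max\{|\nabla\varphi_{ij}(y)|:\ y\in B,\ i,j\text{ active in }B\}.$$
*The* resolution *at $x$ is $w(x)=\sup\{r\le1:r^3S(B(x,r))\le\rho\}$.*

The slope is bounded and increases with the ball. Hence $w\ge c\varepsilon$, and $w$ is 1-Lipschitz. If $i$ and $j$ are active in $B$, then $\varphi_{ij}$ has a zero in $B$. If $j$ is active in $B$, then $g_j$ is $S(B)$-Lipschitz on $B$, because there it is the maximum of $\varphi_{ij}$ over active $i$.

At each decision, select an option that is optimal at the current state. Terminate option $j$ in state $y$, after it has run for time $t$, according to
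$$\beta_j(y,t)=\mathbb I\Big\{t\ge\varepsilon^2\ \text{ and }\ g_j(y)\ge\frac{10\rho}{w(y)^2}\Big\}. \tag{3}$$

**Lemma 2.** *Under A($s$), this policy satisfies $1+N\le C\int w^{-2}\omega$ and $R\le C\rho\int w^{-2}\omega$.*

*Proof.* Suppose that $j$ is selected at $x$, and put $r=w(x)/2$. On $B(x,r)$ we have $w\le3r$ and
$$g_j\le rS(B(x,r))\le\rho/r^2\le9\rho/w^2.$$
So the option runs at least until it exits this ball. Equation (2) and Lemma 1(a) give the bound on $1+N$.

Since $g_j(y)\le C|y-x|$, the first $\varepsilon^2$ time units of an option incur expected regret at most $C\varepsilon^3=C\rho$. At all other times the gap is at most $10\rho/w^2$. Lemma 1(a) gives the bound on $R$. □

It remains to show that the resolution is rarely small.

## 4. The Rate of Time-Regularized Interruption

Assume A($s$). Fix $p>1/(s-1)$ and a non-integer $k\in(1/p,s-1)$. Constants in this section do not depend on $x_0$. The estimates of Sections 4.1 and 4.2 hold for every $c_0>0$ in the weight.

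Let $\mathcal Q_n$, $n\ge0$, be the dyadic cubes of side $2^{-n}$. For $Q\in\mathcal Q_n$, let $B_Q$ be the concentric ball of radius $2\sqrt d\,2^{-n}$. If $Q\subset Q'$, then $B_Q\subset B_{Q'}$. If the cubes are at least two generations apart, then $B_Q\subset\frac12B_{Q'}$. Write $S(Q)=S(B_Q)$.

**Definition 2.** *The* smoothness defect *of $Q\in\mathcal Q_n$ is*
$$D(Q)=\inf_U\Big\{\|V-U\|_{C^2(B_Q)}+2^{-nk}\big(1+\|U\|_{C^{k+2}(B_Q)}\big)\Big\},$$
*where the norms are not rescaled.*

The defect is bounded, as $U=0$ shows, and it increases on passing to an ancestor. Put
$$\mathcal S_n=2^n\sum_{Q\in\mathcal Q_n}\omega(Q)S(Q)^p,\qquad \mathcal D_n=2^n\sum_{Q\in\mathcal Q_n}\omega(Q)D(Q)^p.$$

### 4.1. Smoothness Limits Switching

We count zeros through polynomial approximation, in the spirit of Yomdin (1983). We use the following theorem of Wongkew (1993). Within a ball of radius $u$, the $r$-neighborhood of the zero set of a nonzero polynomial has volume at most $Cru^{d-1}$, where $C$ depends only on $d$ and the degree.

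**Lemma 3.** $\ \mathcal S_n\le C\big(1+\sum_{l\le n}\mathcal D_l\big)$.

*Proof. Step 1: counting.* Let $Q'\in\mathcal Q_l$ with $l\le n$, and let $\lambda\ge C_1D(Q')$, where $C_1$ is a large constant. We claim that
$$\#\{Q\in\mathcal Q_n:\ Q\subset Q',\ \lambda<S(Q)\le2\lambda\}\le C2^{(n-l)(d-1)}. \tag{4}$$
Put $r=2^{-n}$ and $\lambda'=\lambda/(4\sqrt d)$. For each counted cube there are a function $\varphi=\varphi_{ij}$ and a coordinate $h$ with three properties: $\varphi$ has a zero in $B_Q$, $|\nabla\varphi|\le2\lambda$ on $B_Q$, and $\partial_h\varphi>4\lambda'$ somewhere in $B_Q$. In particular, $|\varphi|\le32d\lambda'r$ on $Q$. It suffices to count the cubes for one choice of $(i,j,h)$.

In the definition of $\varphi$, replace $V$ by a near-minimizer $U$ for $D(Q')$, and take a Taylor polynomial of the $h$-th derivative. This gives a polynomial $P$ of degree at most $k$ such that
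$$|\partial_h\varphi-P|\le CD(Q')\le\lambda'\quad\text{on }B_{Q'}.$$
The second inequality fixes $C_1$. Let $Q^*$ be the ball of radius $34dr$ concentric with $Q$. We may assume that $Q^*\subset B_{Q'}$, since (4) is trivial when $n-l$ is bounded. As $P>3\lambda'$ somewhere in $Q^*$, there are two cases.

1. The ball $Q^*$ meets $\{P=2\lambda'\}$. Then $P$ is nonconstant, and Wongkew's theorem gives the bound in (4) for these cubes.

2. We have $P>2\lambda'$ throughout $Q^*$. Then $\partial_h\varphi>\lambda'$ on $Q^*$. Hence the line through the center of $Q$ in direction $h$ contains a zero of $\varphi$ within distance $32dr$ of the center. On this line, $\{P>2\lambda'\}\cap B_{Q'}$ consists of at most $k+1$ intervals, and $\varphi$ is strictly increasing on each. So each of the $2^{(n-l)(d-1)}$ columns of cubes contains boundedly many cubes of this kind.

This proves (4).

*Step 2: weighting.* We claim that the cubes counted in (4) have total weight at most $C2^{l-n}\omega(Q')$. If $d=1$ or $\operatorname{dist}(x_0,Q')\ge2^{-l}$, then $\omega$ is comparable to a constant on $Q'$, and the claim follows.

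Otherwise, note that (4) also applies to each dyadic subcube of $Q'$, by the monotonicity of $D$. Thus, for $l\le u\le n$, the counted cubes within distance $O(2^{-u})$ of $x_0$ have total volume at most $C2^{-n}2^{-u(d-1)}$. The total weight is therefore at most
$$C\sum_{u=l}^n2^{u(d-3/2)}2^{-n}2^{-u(d-1)}\le C2^{-n-l/2}\le C2^{l-n}\omega(Q').$$
The term $u=n$ also covers the cubes adjacent to $x_0$.

*Step 3: summing.* For $Q\in\mathcal Q_n$ with $S(Q)>0$, let $\lambda$ be the power of two with $\lambda<S(Q)\le2\lambda$. The cubes with $\lambda<C_1D(Q)$ contribute at most $C\mathcal D_n$ to $\mathcal S_n$.

Assign every other cube to its largest ancestor $Q'\in\mathcal Q_l$, $0\le l\le n$, for which $\lambda\ge C_1D(Q')$. By Step 2, each pair $(Q',\lambda)$ contributes at most $C2^l\omega(Q')\lambda^p$. If $l=0$, then $\lambda\le C$. If $l>0$, then $\lambda$ is less than $C_1$ times the defect of the parent of $Q'$. Summing the geometric series in $\lambda$, generation $l>0$ contributes at most $C\mathcal D_{l-1}$, and generation $0$ at most $C$. □

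### 4.2. Limited Switching Improves Smoothness

The reverse implication compares $V$ with the solution of a linear equation, as in the perturbation method of Caffarelli (1989).

**Lemma 4.** *If $Q\in\mathcal Q_{n+q}$ lies in $Q'\in\mathcal Q_n$ and $q\ge2$, then*
$$D(Q)\le C2^{-n}S(Q')+C2^{-kq}D(Q'),$$
*with $C$ independent of $n$ and $q$.*

*Proof.* Let $B=B_{Q'}$ have radius $r$, and let $j$ be optimal at its center. With $L=\frac12a:D^2+b_j\cdot\nabla-1$, the Bellman equation reads $LV+f_j=-g_j$.

Solve $LW=-g_j$ in $B$ with $W=0$ on $\partial B$. After rescaling $B$ to the unit ball, $g_j$ has Lipschitz norm at most $CrS(Q')$. The maximum principle and the global Schauder estimate (Gilbarg & Trudinger, 2001, Theorems 3.7 and 6.6) give
$$\|W\|_{C^2(B)}\le CrS(Q').$$
The function $U'=V-W$ solves $LU'=-f_j$.

Choose a competitor $U$ for $D(Q')$ whose value is at most $2D(Q')$, and put $e=D(Q')+rS(Q')$. Then
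$$\|U'-U\|_{C^2(B)}\le Ce,\qquad1+\|U\|_{C^{k+2}(B)}\le Cr^{-k}e.$$
Let $P$ be the affine Taylor polynomial of $U'-U$ at the center, and let $Z=U'-U-P$. Since $LZ=-f_j-LU-LP$, on $B$ we have
$$|Z|\le Cr^2e,\qquad|LZ|\le Ce,\qquad\|LZ\|_{C^k(B)}\le Cr^{-k}e.$$
After rescaling to the unit ball, both the supremum and the top Hölder seminorm of $LZ$ are at most $Ce$. By interpolation, so is its full $C^k$ norm. The interior Schauder estimate now gives $\|Z\|_{C^{k+2}(\frac12B)}\le Cr^{-k}e$. Hence
$$1+\|U'\|_{C^{k+2}(\frac12B)}\le Cr^{-k}e.$$
Using $U'$ as a competitor for $D(Q)$ proves the lemma. □

**Theorem 1.** *Under A($s$), for every $p>1/(s-1)$ we have $\sum_n\mathcal D_n\le C$ and*
$$\sum_{Q\in\mathcal Q_n}\omega(Q)S(Q)^p\le C2^{-n}\qquad(n\ge0).$$

*Proof.* Raising Lemma 4 to the power $p$ and summing gives
$$\mathcal D_{n+q}\le C2^q2^{-np}\mathcal S_n+C2^{q(1-kp)}\mathcal D_n.$$
Since $kp>1$, we can fix $q$ so that the last coefficient is at most $1/2$. Let $M_n=1+\sum_{l\le n}\mathcal D_l$. Sum the inequality, apply Lemma 3, and absorb the last term. This yields
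$$M_{n+q}\le2M_{q-1}+C\sum_{l\le n}2^{-lp}M_l.$$
The coefficients $2^{-lp}$ are summable, so the discrete Gronwall inequality bounds $M_n$. Lemma 3 then bounds $\mathcal S_n$. □

Thus the switching set packs like a hypersurface once each part is weighted by a small power of its slope. Related phenomena are known for the absolute value of a given function (Bourdaud & Meyer, 1991) and for one-dimensional conservation laws (DeVore & Lucier, 1990).

### 4.3. Convergence Rate of the Rule

**Theorem 2.** *Assume A($s$). The following hold uniformly in $x_0$.*

*(a) If $s>4$, then $\Pi(\rho)\le C\rho^{2/3}$. More precisely, for $0<\tau\le1$, rule (3) with $\rho=\tau^{3/2}$ runs every option for at least time $\tau$ and satisfies*
$$R\le C\tau,\qquad N\le C\tau^{-1/2}.$$

*(b) If $1<s\le4$, then $\Pi(\rho)\le C_\eta\rho^\eta$ for every $\eta<s/(s+2)$.*

*Proof.* Let $r=2^{-n}$. If $w(x)<r$, then the cube $Q\in\mathcal Q_n$ containing $x$ has $r^3S(Q)>\rho$. Theorem 1 and Markov's inequality give
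$$\omega\{w<r\}\le C\min\{1,\rho^{-p}r^{3p+1}\}.$$
If $s>4$, take $p<1/3$. Summing over dyadic scales gives
$$\int_{\{w\ge u\}}w^{-2}\omega\le C\big(1+\rho^{-p}u^{3p-1}\big). \tag{5}$$
With $u=c\varepsilon$, this shows that $\int w^{-2}\omega\le C/\varepsilon$. Lemma 2 proves (a).

If $s\le4$, then $p>1/3$. Splitting the sum at $r=\rho^{p/(3p+1)}$ gives $\Pi(\rho)\le C\rho^{(p+1)/(3p+1)}$. This exponent tends to $s/(s+2)$ as $p\downarrow1/(s-1)$. □

Mankowitz et al. (2014) allow any nonnegative, nonincreasing regularizer $\rho(t)$. The minimum duration in Theorem 2(a) immediately gives a bound for all of them.

**Corollary 1.** *Assume A($s$) with $s>4$. If interrupting an option after time $t$ costs $\rho(t)$, with $\rho(\cdot)$ nonnegative and nonincreasing, then the optimal value drops by at most*
$$C\inf_{0<\tau\le1}\big\{\tau+\rho(\tau)/\sqrt\tau\big\}.$$

For an exponential regularizer $\rho(t)=\rho(0)e^{-t/t_0}$, the drop is $O(t_0\log(1/t_0))$ as $t_0\to0$.

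## 5. The Exact Price of Regularization

Throughout this section we assume A($s$) with $s>4$.

### 5.1. The Switching Surface

Let $\Gamma$ be the set of $x$ at which the convex hull of $\{\nabla H_j(x):j\in I(x)\}$ is a segment of positive length. Partition it into Borel sets $\Gamma_{ij}$, according to the first pair in $I(x)$ whose gradients are the endpoints.

The right side of the Bellman equation is Lipschitz, so $V\in W^{3,q}_{\rm loc}$ for all finite $q$. By the Itô–Krylov formula (Krylov, 1980), $\varphi_{ij}(X_t)$ is a continuous semimartingale with variance rate $v_{ij}=|\sigma^\top\nabla\varphi_{ij}|^2$. Let $\ell^{ij}$ be its symmetric local time at zero.

**Definition 3.** *Let $\kappa=(9/32)^{1/3}$. For Borel $E\subset\Gamma$, put*
$$A(E)=\kappa\sum_{i,j}\int_0^\infty e^{-t}\big(\mathbb I_{E\cap\Gamma_{ij}}\,v_{ij}^{-1/3}\big)(X_t)\,d\ell^{ij}_t .$$
*Write $A=A(\Gamma)$. The* switching constant *is*
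$$\Lambda=\inf\{\mathbb E^\alpha A:\ R(\alpha)=0\}.$$

The infimum is needed because ties can leave several optimal policies, which visit $\Gamma$ differently. A similar secondary optimization appears for fixed holding times in jump control (Zhong, 2026).

A *patch* is a compact subset of one $\Gamma_{ij}$ on which $I(x)$ is constant. A *patchwork* is a finite disjoint union of patches. On $\Gamma_{ij}$, and near a patch, we drop the indices from $\varphi$, $v$ and $\ell$. Near a patch we also set
$$\theta=\big(\tfrac32\rho v\big)^{1/3},\qquad\mu=\tfrac12|\varphi|\,\mathbb I\{|\varphi|<\theta\}.$$

Let $E^r$ be the closed $r$-neighborhood of $E$, and let $d\nu=\omega\,d\mathcal H^{d-1}$. For a compact subset $\Sigma$ of a $C^1$ hypersurface and a continuous function $\chi$,
$$\lim_{r\to0}\frac1{2r}\int_{\Sigma^r}\chi\,\omega=\int_\Sigma\chi\,d\nu,\qquad\omega(\Sigma^r)\le C_\Sigma r\quad(r\le1), \tag{6}$$
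with $C_\Sigma$ independent of $x_0$. This follows from the equality of Minkowski content and Hausdorff measure for such sets (Federer, 1969, 3.2.39). When $d\ge2$, the pole of $\omega$ is harmless, because $B(x_0,\delta)$ contributes at most $C_\Sigma r\sqrt\delta$ to $\omega(\Sigma^r)$.

Finally, put $\Delta(\alpha,\alpha')=\mathbb E\int_0^\infty e^{-t}\mathbb I\{\alpha_t\ne\alpha'_t\}\,dt$, with expectation under $\mathbb P$.

**Lemma 5.** *(a) We have $\mathbb E^\alpha A(E)\le C\int_E|\nabla\varphi|^{1/3}d\nu$, and this integral is finite for $E=\Gamma$. Thus $\Lambda<\infty$. Moreover, $\Lambda>0$ if and only if $\mathcal H^{d-1}(\Gamma)>0$.*

*(b) For a patchwork $F$ and every sufficiently large fixed $K$,*
$$\lim_{\rho\to0}\ \sup_\alpha\mathbb E^\alpha\Big|\varepsilon^{-2}\int_0^\infty e^{-t}(\mu\,\mathbb I_{F^{K\varepsilon}})(X_t)\,dt-A(F)\Big|=0.$$

*(c) The map $\alpha\mapsto\mathbb E^\alpha A$ is uniformly continuous for $\Delta$.*

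*Proof.* Fix a pair $(i,j)$ and a continuous $\chi\ge0$ with compact support in $\{\nabla\varphi\ne0\}$. Use the occupation times formula and the one-sided continuity of local time in the level (Revuz & Yor, 1999, Section VI.1). Almost surely,
$$\frac1{2\varepsilon}\int_0^Te^{-t}\chi v\,\mathbb I\{|\varphi|<\varepsilon\}\,dt\to\int_0^Te^{-t}\chi\,d\ell,\qquad\frac1{\varepsilon^2}\int_0^Te^{-t}\chi\mu\,dt\to\kappa\int_0^Te^{-t}\chi v^{-1/3}d\ell. \tag{7}$$
The constant comes from $v^{-1}\int_{-\theta}^\theta\frac12|y|\,dy=\kappa\varepsilon^2v^{-1/3}$.

Including their prefactors, the integrands on the left are $O(1/\varepsilon)$. They are supported within $O(\varepsilon)$ of a compact part of a hypersurface. By Lemma 1(a) and (6), their expected integrals are bounded uniformly in the start state, the policy, $T$ and $\varepsilon$. Khasminskii's lemma then bounds all their moments under $\mathbb P$. So (7) holds in $L^2(\mathbb P)$, and hence in $L^1(\mathbb P^\alpha)$ uniformly in $\alpha$. The tails after time $T$ have expectation $O(e^{-T})$, so the latter convergence also holds for $T=\infty$.

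(a) Apply Lemma 1(a,b) and the coarea formula to the first limit in (7). This gives
$$c\int_{\{\varphi=0\}}\chi\,d\mathcal H^{d-1}\le\mathbb E^\alpha\int_0^\infty e^{-t}\chi\,d\ell\le C\int_{\{\varphi=0\}}\chi|\nabla\varphi|\,d\nu, \tag{8}$$
where $c$ is uniform over $\chi$ supported in a fixed compact subset of $\{\nabla\varphi\neq0\}$. These inequalities extend to Borel $\chi$. They give the stated upper bound and the criterion for positivity.

For finiteness, let $F$ be a patchwork and let $r=2^{-n}$ be small. If $y\in F^r$ lies in $Q\in\mathcal Q_n$, then $S(Q)\ge|\nabla\varphi(y)|$. Theorem 1 with $p=1/3$, together with (6), bounds $\int_F|\nabla\varphi|^{1/3}d\nu$ independently of $F$. Patchworks exhaust $\Gamma$ up to a $\nu$-null set, by inner regularity.

(b) It suffices to treat one patch. Take $0\le\chi\le1$ equal to one near $F$ and supported in $F^\delta$. Let $\Sigma=F^{2\delta}\cap\{\varphi=0\}$. There is a constant $K_0$, independent of small $\delta$, such that $\chi\mu$ is supported in $\Sigma^{K_0\varepsilon}$ for small $\varepsilon$.

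For $K\ge K_0$, the function $(\chi-\mathbb I_{F^{K\varepsilon}})\mu$ is $O(\varepsilon)$ and vanishes outside $\Sigma^{K_0\varepsilon}\setminus F^{K_0\varepsilon}$. By (6), (7) and (8), the limit superior in (b) is at most $C_F\,\nu(\Sigma\setminus F)$. This tends to zero with $\delta$.

(c) By (a), $A$ is approximated in $L^1(\mathbb P^\alpha)$, uniformly in $\alpha$, by the variables $A(F)$ truncated at finite times $T$. These lie in $L^2(\mathbb P)$. As $\Delta(\alpha,\alpha')\to0$, the difference of the two Girsanov densities at time $T$ tends to zero in $L^2(\mathbb P)$. Apply the Cauchy–Schwarz inequality. □

### 5.2. The Cube-Root Rule

Let $z$ belong to a patch $F\subset\Gamma_{ij}$, and put $Y(y)=\nabla\varphi(z)\cdot(y-z)$. For $l\in I(z)$, write
$$\nabla H_l(z)=\tfrac12(\nabla H_i+\nabla H_j)(z)+\tfrac12u_l\nabla\varphi(z),\qquad u_l\in[-1,1].$$
For the other options put $u_l=0$. Their gaps are bounded away from zero near $F$. Taylor expansion gives
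$$g_l(y)\ge\tfrac12\big(|Y|-u_lY\big)-C_F|y-z|^{3/2}, \tag{9}$$
with equality up to an error of the same order when $l\in I(z)$.

The *cube-root rule* starts with option $i$ if $Y\ge0$, and with $j$ otherwise. It switches to $i$ when $Y$ reaches $\theta(z)$, and to $j$ when $Y$ reaches $-\theta(z)$. This is the classical hysteresis rule of Section 1. The next lemma shows that it is locally optimal even when more than two options tie.

**Lemma 6.** *Fix a patch $F$ and $K\ge1$. Start at $x\in F^{K\varepsilon}$, and let $\zeta$ be the exit time from $B(x,K\varepsilon)$. For small $\rho$, every interrupting policy has expected discounted regret plus charges on $(0,\zeta]$ at least*
$$\mathbb E^\alpha\int_0^\zeta e^{-t}\mu(X_t)\,dt-2\rho.$$
*For the cube-root rule based at a nearest point $z\in F$, this cost is at most $\mathbb E^\alpha\int_0^\zeta e^{-t}\mu(X_t)\,dt+2\rho$.*

*Proof.* Write $\theta_0=\theta(z)$ and define
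$$\Psi(Y)=\frac\rho4\Big(\frac{3Y}{\theta_0}-\frac{Y^3}{\theta_0^3}\Big)\ \text{ for }|Y|\le\theta_0,\qquad\Psi(Y)=\frac\rho2\operatorname{sign}Y\ \text{ otherwise}.$$
This function is $C^{1,1}$. It satisfies $|\Psi|\le\rho/2$, $\Psi'=O(\varepsilon^2)$ and
$$\tfrac12v(z)\Psi''(Y)=-\tfrac12Y\,\mathbb I\{|Y|<\theta_0\}.$$

Apply Itô's formula to $e^{-t}\psi_t$, where $\psi_t=-u_{\alpha_t}\Psi(Y(X_t))$. The drift, the discount, the variation of $\sigma$ and the error in (9) contribute $o(\varepsilon)$ per unit time. Since $\mathbb E^\alpha\zeta=O(\varepsilon^2)$, their total is $o(\rho)$. The two boundary terms total at most $\rho$. Up to an error of $\rho+o(\rho)$, the cost is therefore at least
$$\mathbb E^\alpha\int_0^\zeta e^{-t}\Big[\tfrac12|Y|\,\mathbb I_{|Y|<\theta_0}+\tfrac12(|Y|-u_{\alpha_t}Y)\,\mathbb I_{|Y|>\theta_0}\Big]dt+\mathbb E^\alpha\sum_{0<\tau_n\le\zeta}e^{-\tau_n}\big(\rho+\psi_{\tau_n}-\psi_{\tau_n-}\big).$$
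The second term in brackets and the summands are nonnegative. For the cube-root rule they vanish, and the comparison is an equality up to the same error.

Finally, $\frac12|Y|\,\mathbb I_{|Y|<\theta_0}$ differs from $\mu$ by $o(\varepsilon)$, except where $|Y|$ is within $o(\varepsilon)$ of $\theta_0$. There the difference is $O(\varepsilon)$. By Tanaka's formula, the expected local time of $Y$ at any level up to $\zeta$ is $O(\varepsilon)$. So the exceptional set is occupied for expected time $o(\varepsilon^2)$, and it contributes $o(\rho)$. □

To attain the infimum in Definition 3, we must also break ties as we wish, at negligible cost.

**Lemma 7.** *For each $j$ and Lebesgue-almost every $x$ with $g_j(x)=0$, we have $\sup_{B(x,r)}g_j=o(r^4)$ as $r\to0$.*

*Proof.* Take $p<1/3$ in Theorem 1, and let $Q_n\in\mathcal Q_n$ contain $x$. Since $\sum_n\mathcal D_n<\infty$, we have $D(Q_n)=o(2^{-3n})$ for almost every $x$.

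We may also assume that, for every $i\in I(x)$, the point $x$ is a density point of $\{\varphi_{ij}=0\}$. The gradient $\nabla\varphi_{ij}$ vanishes almost everywhere on that set. As in Lemma 3, each of its components is within $CD(Q_n)$ of a polynomial of degree at most $k$ on $B_{Q_n}$. For large $n$, this polynomial is thus bounded by $CD(Q_n)$ on at least half of the ball. By the Remez inequality (Brudnyi & Ganzburg, 1973), it is bounded by a constant multiple of this on the whole ball.

Hence $|\nabla\varphi_{ij}|=o(2^{-3n})$ and $|\varphi_{ij}|=o(2^{-4n})$ on $B_{Q_n}$. Options outside $I(x)$ are not optimal near $x$, so the claim follows. □

### 5.3. Convergence to the Switching Constant

**Theorem 3.** *Under A($s$) with $s>4$, for every start state,*
$$\lim_{\rho\to0}\rho^{-2/3}\,\Pi(\rho)=\Lambda.$$

*Proof. Lower bound.* Choose $\alpha_\rho$ with cost at most $\Pi(\rho)+\rho$. By Theorem 2, $R(\alpha_\rho)\to0$. Form $\alpha'_\rho$ by substituting an optimal option whenever $\alpha_\rho$ has a positive gap. Then $R(\alpha'_\rho)=0$.

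For any $\delta>0$, the discounted time during which these policies differ has $\mathbb P^{\alpha_\rho}$-expectation at most
$$R(\alpha_\rho)/\delta+C\sum_j\omega\{0<g_j<\delta\}.$$
Let $\rho\to0$ and then $\delta\to0$. The moment bounds on the Girsanov densities give $\Delta(\alpha_\rho,\alpha'_\rho)\to0$. By Lemma 5(c), $\liminf\mathbb E^{\alpha_\rho}A\ge\Lambda$.

Fix a patchwork $F$ and a large $K$. Whenever the state is in $F^{K\varepsilon}$ and no phase is running, start a phase of radius $K\varepsilon$. These phases cover all time spent in $F^{K\varepsilon}$ and stay in $F^{2K\varepsilon}$. By (2) and (6), their discounted number is at most
$$C(K\varepsilon)^{-2}\omega(F^{2K\varepsilon})\le C_F/(K\varepsilon). \tag{10}$$
Summing Lemma 6 over the phases and applying Lemma 5(b) gives
$$\varepsilon^{-2}\Pi(\rho)\ge\mathbb E^{\alpha_\rho}A(F)-C_F/K-o(1).$$
Let $\rho\to0$ and then $K\to\infty$. Finally let $F$ exhaust $\Gamma$, using the uniform bound of Lemma 5(a). This proves that the limit inferior is at least $\Lambda$.

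*Upper bound, Step 1: parameters.* Fix a policy $\alpha^*$ with zero regret. Fix a policy $\bar\alpha$ that is constant on the cells of a deterministic time grid. Such policies approximate $\alpha^*$ arbitrarily well in $\Delta$. Fix $p\in(1/(s-1),1/3)$ and a large $M$. Below, unsubscripted constants do not depend on $M$.

Applying (5) with $c_0/2$ in the weight, choose $R_0$ so that
$$\int_{|y-x_0|>R_0-1}w^{-2}\omega\le\frac1{M\varepsilon}. \tag{11}$$
Define the compact sets
$$E_{ij}=\{y:\ |y-x_0|\le R_0,\ i,j\in I(y),\ |\nabla\varphi_{ij}(y)|\ge M^{-3}\}.$$
At a point of $E_{ij}\setminus\Gamma$, two of the functions $\varphi_{i'j'}$ vanish with independent gradients. Such points lie on countably many manifolds of codimension two, so they form a $\nu$-null set.

Let $\Sigma_{ij}=E_{ij}^\delta\cap\{\varphi_{ij}=0\}$. For small $\delta$, this is a compact subset of a $C^1$ hypersurface. We can choose $\delta$ and a patchwork $F$ so that
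$$\nu(\Sigma_{ij}\setminus F)\le M^{-2}\quad\text{for all }i,j.$$
Finally, fix a large $K\ge3M$ and put $r_*=M\rho^{1/6}$.

*Step 2: the policy.* The policy $\alpha_\rho$ runs in consecutive phases. A phase that begins at time $t$ in state $x$ follows the first applicable instruction.

1. If $x\in F^{K\varepsilon}$, use the cube-root rule until exit from $B(x,K\varepsilon)$.
2. If $g_{\bar\alpha_t}\le\rho/r_*^2$ on $B(x,r_*)$, hold option $\bar\alpha_t$ until exit from that ball.
3. Otherwise, hold an option that is optimal at $x$ until exit from the ball of radius $\frac12\min\{w(x),r_*\}$.

By Lemma 6, (10) and Lemma 5(b), phases of the first kind cost at most
$$\varepsilon^2\big(\mathbb E^{\alpha_\rho}A+C_F/K+o(1)\big).$$
In every other phase, of radius $r$, the gap is at most $\rho/r^2$. By Lemma 1(c), such a phase costs at most $C\rho$, including its charge.

*Step 3: counting the other phases.* We use (2) and Lemma 1(a).

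- Phases of radius at least $r_*/2$ have discounted number at most $Cr_*^{-2}=C/(M^2\varepsilon)$.
- Phases of the third kind with $M\varepsilon\le w(x)<r_*$ number at most $C(1+M^{3p-1}/\varepsilon)$, by (5).
- Phases of the third kind with $w(x)<M\varepsilon$ and $|x-x_0|>R_0$ number at most $C/(M\varepsilon)$, by (11).

Each remaining phase has $|x-x_0|\le R_0$ and $S(B(x,M\varepsilon))>M^{-3}$. For a pair $(i,j)$ attaining this slope, $\varphi_{ij}$ has a zero in $B(x,M\varepsilon)$. As $\varepsilon\to0$, every limit point of such zeros belongs to $E_{ij}$. So for small $\varepsilon$ the zero lies in $\Sigma_{ij}$, and the phase stays in $\Sigma_{ij}^{2M\varepsilon}$. The phase also avoids $F^{2M\varepsilon}$, because $x\notin F^{K\varepsilon}$.

By (6), the region visited by these phases has weight at most
$$\sum_{i,j}\Big[\omega\big(\Sigma_{ij}^{2M\varepsilon}\big)-\omega\big((\Sigma_{ij}\cap F)^{2M\varepsilon}\big)\Big]\le C\varepsilon/M+o(\varepsilon).$$
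Their radii are at least $c\varepsilon$, so they number at most $(C/M+o(1))/\varepsilon$. Altogether,
$$\varepsilon^{-2}\Pi(\rho)\le\mathbb E^{\alpha_\rho}A+C_F/K+CM^{3p-1}+o(1). \tag{12}$$

*Step 4: the policy follows $\alpha^*$.* Consider a path and a time $t$, not on the grid, at which $\bar\alpha_t=\alpha^*_t=j$. For almost every such pair, $g_j(X_t)=0$, $X_t\notin F$, and the conclusion of Lemma 7 holds at $X_t$.

For small $\rho$, the phase containing $t$ began within distance $r_*$ of $X_t$. Its starting time tends to $t$, since paths have no intervals of constancy. Thus it eventually begins in the same grid cell and outside $F^{K\varepsilon}$. It passes the second test, because
$$\sup_{B(X_t,2r_*)}g_j=o(r_*^4),\qquad\rho/r_*^2=M^{-6}r_*^4.$$
So $\alpha_\rho$ uses option $j$ at time $t$ for all small $\rho$. By dominated convergence,
$$\limsup_{\rho\to0}\Delta(\alpha_\rho,\alpha^*)\le\Delta(\bar\alpha,\alpha^*).$$

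In (12), let $\rho\to0$, then $K\to\infty$, then $M\to\infty$, and then $\Delta(\bar\alpha,\alpha^*)\to0$. Lemma 5(c) gives $\limsup\varepsilon^{-2}\Pi(\rho)\le\mathbb E^{\alpha^*}A$. Taking the infimum over $\alpha^*$ completes the proof. □

**Corollary 2.** *Assume A($s$) with $s>4$. If $\alpha_\rho$ has cost $\Pi(\rho)+o(\rho^{2/3})$, then*
$$N(\alpha_\rho)=\big(\tfrac23\Lambda+o(1)\big)\rho^{-1/3},\qquad R(\alpha_\rho)=\big(\tfrac13\Lambda+o(1)\big)\rho^{2/3}.$$
*Moreover,*
$$\lim_{n\to\infty}n^2\inf\{R(\alpha):N(\alpha)\le n\}=\tfrac4{27}\Lambda^3.$$

*Proof.* For fixed $u>0$, use $\alpha_\rho$ as a competitor for $\Pi(u\rho)$. Theorem 3 gives
$$\Lambda u^{2/3}\le\Lambda+(u-1)\rho^{1/3}N(\alpha_\rho)+o(1).$$
Letting $u\to1$ from each side gives the formula for $N$. Subtraction gives the formula for $R$.

If $\Lambda>0$, take $\rho=(2\Lambda/(3n))^3$. Every policy with $N\le n$ has $R\ge\Pi(\rho)-\rho n$, which gives the lower bound in the last claim. For the upper bound, use $\alpha_{u\rho}$ with $u>1$, which meets the budget for large $n$, and let $u\downarrow1$. If $\Lambda=0$, use $\alpha_\rho$ with $\rho=n^{-3}$. □

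So, when $\Lambda>0$, an optimal planner asymptotically pays two thirds of the price in charges and one third in lost reward. The same split is familiar from transaction costs (Rogers, 2004).

## 6. Comparisons and Sharpness

### 6.1. Options with a Fixed Duration

**Theorem 4.** *Assume A($s$) with $s>4$, and suppose that $\Lambda>0$. There is a constant $c>0$ such that, for all small $h$, every policy that is constant on the intervals $[nh,(n+1)h)$ has regret at least $ch$.*

*Proof.* By Lemma 5(a), some patch $F$ has positive area. By Lemma 1(b) and the Minkowski content formula,
$$\mathbb P^\alpha\big(X_{nh}\in F^{\sqrt h}\big)\ge c\sqrt h\qquad(1\le nh\le2).$$
Condition on a history up to time $nh$ in this event, and apply (9) at a nearest point $z\in F$. Whichever option is selected, its expected gap at time $nh+t$, for $h/2\le t\le h$, is at least
$$\tfrac12\big(\mathbb E|Y|-|\mathbb EY|\big)-Ch^{3/4}.$$
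Up to an error of $O(h)$ in $L^1$, the variable $Y$ is Gaussian with mean $O(\sqrt h)$ and variance $v(z)t$. So the displayed quantity is at least $c\sqrt h$. Each of these intervals therefore contributes at least $ch^2$ to the regret, and there are order $1/h$ of them. □

Options of duration $h$ terminate order $1/h$ times in the discounted count. Thus, on every task covered by Theorem 4, regret $\delta$ requires $\Omega(1/\delta)$ terminations with a fixed duration. With interruption, it requires $\Theta(1/\sqrt\delta)$.

### 6.2. Tasks with Fewer than Four Derivatives

**Theorem 5.** *For each $1<s<4$, there is a task satisfying A($s$), with $d=1$ and two options, such that $\limsup_{\rho\to0}\rho^{-\eta}\Pi(\rho)=\infty$ for every $\eta>s/(s+2)$. In particular, this holds for $\eta=2/3$.*

*Proof.* Let $X$ be a standard Brownian motion started at $0$. Let $0\le\chi_n\le1$ be rescaled copies of a smooth bump, supported on disjoint subintervals of $[0,1]$ with lengths of order $n^{-2}$. Put
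$$\psi_n=n^{-2}2^{-(s+2)n}\chi_n(x)\sin(2^nx),\qquad\phi_n=\psi_n-\tfrac12\psi_n''.$$
The series $\phi=\sum_n\phi_n$ converges in $C^s$. The two options, labeled $\pm1$, have zero drift and rewards $\pm\phi$.

For any interrupting policy, Itô's formula applied to $e^{-t}\alpha_t\psi_n(X_t)$ gives
$$\mathbb E\int_0^\infty e^{-t}\alpha_t\phi_n(X_t)\,dt\le\|\psi_n\|_\infty\big(1+2N(\alpha)\big).$$
Take $\rho_n=2n^{-2}2^{-(s+2)n}$. Since the supports are disjoint, the gap is at least $|\phi_n|-\alpha_t\phi_n$. Hence, for large $n$,
$$\Pi(\rho_n)\ge\mathbb E\int_0^\infty e^{-t}|\phi_n(X_t)|\,dt-\rho_n/2\ge cn^{-4}2^{-sn}.$$
The claim follows. □

Together with Theorem 2, this identifies the critical worst-case exponent at each smoothness level $s>1$ as $\min\{s/(s+2),\,2/3\}$. For $s\ge4$, sharpness follows from Theorem 3, applied for example to Brownian motion with rewards $\pm\sin x$.

## 7. Discussion

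For smooth tasks with a shared, uniformly elliptic noise, one number $\Lambda$ governs the leading-order trade-off between interruptions and value. The analysis also gives a design principle. Along the switching surface, an option should be interrupted when its gap reaches about $(3\rho v/2)^{1/3}$, where $v$ is the variance rate of the difference between the two competing options. Theorem 1 is what allows this local calculation to be summed over an arbitrary switching set.

The results have limits. We treat regularization as a charge and study the best attainable policies. We do not analyze the iterates of TRIOVI (Mankowitz et al., 2014), which uses $\rho$ only as a threshold. Our rules use the optimal value function, and our constants depend on the dimension and the number of options.

The shared noise matters in the proof. It makes $\varphi_{ij}$ depend on first derivatives of $V$ only, which is why Lemma 4 gains a factor $2^{-n}$. We do not know whether the two-thirds law holds for option-dependent or degenerate noise, or without any loss at the endpoint $s=4$. Learning termination conditions that attain the $n^{-2}$ rate from samples is also open.
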